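# MINIMAX INCOHERENT PROJECTIONS FOR HYPERSPECTRAL TARGET DETECTION: ARBITRARY BACKGROUNDS AND EXACT FALSE DISCOVERY EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known bound on the positive false discovery rate (pFDR) of compressive target detection requires a weak background. This paper removes that requirement and determines the limits of sensing matrices drawn without knowledge of the target dictionary. For every Gaussian background and every number of measurements, an explicit random matrix attains the optimal tradeoff between confidence and the separation of a pair of targets. The result is a pFDR bound for arbitrary priors and signal strengths, together with a converse. The two coincide for two equally likely targets, and they give a sharp threshold for the tolerable background in general.

**Index Terms**— Target detection, False discovery rate, Incoherent projections, Colored background, Minimax design

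## 1. COMPRESSIVE DETECTION IN A COLORED BACKGROUND

A compressive spectral imager records $K$ linear combinations of the $N$ bands at each pixel. Random combinations are attractive because the instrument can be configured before the materials of interest are chosen. The background, however, passes through the same optics as the target, and its energy is folded into every measurement.

Krishnamurthy, Raginsky and Willett [1] analyzed a maximum a posteriori (MAP) detector in this setting. They chose the sensing matrix so that whitening turns it into a matrix $A$ with i.i.d. $\mathcal N(0,1/K)$ entries, and bounded the pFDR of each target by

$$\frac{p_{\max}}{p_{\min}}\left(\frac{1-p_{\max}}{1-p_{\min}}\Big(1+\frac{\alpha_{\min}^2d_{\min}}{4K}\Big)^{K/2}-\frac1{p_{\min}}\right)^{-1}.\tag{1}$$

The notation is defined in Sec. 2, and the error probability behind (1) is an average over $A$. Their construction needs the largest eigenvalue of the background covariance $\Sigma_b$ to satisfy $\lambda_{\max}<\|A\|^{-2}$. The journal version [2] uses a deterministic form of this condition, which implies

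$$\lambda_{\max}<\big(1+\sqrt{N/K}\big)^{-2}.\tag{2}$$

Both data sets in [1] violate the background condition.

We give a design that works for every $\Sigma_b$ and improves on (1) whenever (2) holds. We also prove a converse that covers all dictionary-independent designs. For large $K$, the correct replacement for (2) turns out to be

$$\max\{\lambda_{\max},\ \operatorname{tr}\Sigma_b/K\}<1.\tag{3}$$

### 1.1. Previous investigations

The bounds in [1, 2] build on the analysis of Gaussian projections in white noise by Haupt et al. [3], and come without a converse. Kabán [4] bounded the error of randomly projected Fisher discriminants through the effective dimension of the covariance, so the role of the trace is already known. That analysis concerns isotropic projections, which can lose half of the optimal exponent (Sec. 4.2). Reboredo et al. [5] count the measurements needed for vanishing error as the noise tends to zero, but do not give finite-SNR minimax performance.

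In Euclidean dimension reduction, uniformly random orthogonal projections are known to give the best confidence [6, 7]. The proof tests a matrix against a uniformly random vector. We follow that strategy, but a colored background destroys the symmetry that identifies the two optimal distributions.

Random projection is known to act approximately like ridge regularization [8], and determinantal reweighting has been used to make such identities exact in expectation [9]. Our reweighting gives the entire distribution of each Mahalanobis distance. Our least favorable distribution relies on the cancellation in Newton's theorem on ellipsoidal shells [10]. For $N=2$ it is the invariant measure of Poncelet's theorem [11].

## 2. PROBLEM SETUP

We use the observation model of [1],

$$z_i=\Phi(\alpha_if_i^*+b_i)+n_i,\qquad i=1,\dots,M,$$

where

- the strengths $\alpha_i>0$ are known, and $\alpha_{\min}=\min_i\alpha_i$;
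- $f_i^*=f^{(j)}$ with probability $p_j>0$, where $\mathcal D=\{f^{(1)},\dots,f^{(m)}\}$ consists of $m\ge2$ distinct unit vectors in $\mathbb R^N$;
- $b_i\sim\mathcal N(\mu_b,\Sigma_b)$ and $n_i\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$;
- $\Phi\in\mathbb R^{K\times N}$ has rank $K<N$ and spectral norm at most $\tau$.

All of these random variables are independent. The gain limit $\tau$ is arbitrary; no limit is imposed in [1, 2]. Let $p_{\min}$ and $p_{\max}$ be the extreme priors, and put

$$d_j=\min_{\ell\ne j}\|f^{(j)}-f^{(\ell)}\|^2,\quad d_{\min}=\min_jd_j,\quad S=\Sigma_b+\frac{\sigma^2}{\tau^2}I,\quad\lambda=\|S\|.$$

An *ensemble* is a probability distribution for $\Phi$. It may depend on everything above except the dictionary. One matrix is drawn and used at all locations. The detector knows both $\Phi$ and $\mathcal D$.

## 3. TARGET DETECTION APPROACH

We keep the MAP detector. The null hypothesis $f_i^*=f^{(j)}$ is rejected when some other target has posterior probability at least as large, with ties treated as in [2]. Let $R$ be the number of rejections and $V$ the number of false ones. Following Storey [12], define

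$$\mathrm{pFDR}^{(j)}=\mathbb E[V/R\mid R>0,\Phi],\qquad \mathrm{pFDR}^{(\max)}=\max_j\mathrm{pFDR}^{(j)},$$

with value zero if $R=0$ almost surely.

After whitening, a difference $v$ between two targets has squared length

$$T_\Phi(v)=v^T\Phi^T(\Phi\Sigma_b\Phi^T+\sigma^2I)^{-1}\Phi v.$$

With $Q$ the standard normal tail, write

$$\bar Q(s)=\frac1M\sum_{i=1}^MQ\Big(\frac{\alpha_i\sqrt s}2\Big),\qquad w_j=\sqrt{\frac{(m-1)p_j}{1-p_j}}\le\sqrt{\frac{p_{\max}}{p_{\min}}}.$$

A bound proportional to $\bar Q(xd)$ decays like $\exp(-x\alpha_{\min}^2d/8)$, and we call $x$ its *exponent*.

For $0\le x<1/\lambda$, define

$$g_x(t)=\frac{t^{K/2-1}}{\sqrt{\det(I+(t-x)S)}},\qquad F(x)=\frac{\int_0^xg_x(t)\,dt}{\int_0^\infty g_x(t)\,dt}.\tag{4}$$

The integrals converge because $K<N$. Set $F(x)=1$ for $x\ge1/\lambda$.

The ensemble $\nu_x$ is generated in three steps.

1. Draw $t>0$ with density proportional to $g_x$.
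2. Given $t$, draw $G\in\mathbb R^{K\times N}$ with independent rows. The first row is $\mathcal N(0,(I+(t-x)S)^{-1})$, and the others are $\mathcal N(0,(I-xS)^{-1})$.
3. Set $\Phi=\tau(GG^T)^{-1/2}G$.

**Theorem 1:** Let $\Sigma_b$ and $\mathcal D$ be arbitrary, and let $1\le K<N$.

(a) Let $0<x<1/\lambda$ and $\Phi\sim\nu_x$. For each $j$, with probability at least $1-(m-1)F(x)$,

$$\mathrm{pFDR}^{(j)}\le4w_j\,\bar Q(xd_j)\tag{5}$$

simultaneously for all priors and strengths. With probability at least $1-\binom m2F(x)$, this holds for every $j$.

(b) Let $\Phi\sim\nu_0$ and $\Lambda=\operatorname{tr}S+(K+2)\lambda$. Then

$$\mathbb E\,\mathrm{pFDR}^{(j)}\le w_j\min\Big\{\max_i\beta_i,\ \frac2M\sum_i\beta_i\Big\},\qquad\beta_i=\Big(1+\frac{\alpha_i^2d_j}{4\Lambda}\Big)^{-K/2}.\tag{6}$$

The function $F$ also limits every other ensemble.

**Theorem 2:** Let $\nu$ be any ensemble, let $x>0$, and let $p_j=p_{\min}$. The following hold for all sufficiently small $d>0$.

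(a) There is a dictionary with $d_{\min}=d$ such that, with probability at least $F(x)$,

$$\mathrm{pFDR}^{(\max)}\ge p_{\min}\bar Q(xd)\quad\text{for all strengths.}$$

This remains true for any detector that assigns one label to each location and rejects the other labels.

(b) If $m\le N$, there is a dictionary with $d_j=d$ such that, with probability at least $1-(1-F(x))^{m-1}$, the MAP detector has

$$\mathrm{pFDR}^{(j)}\ge p_{\min}\bar Q(xd)\quad\text{for all strengths.}$$

Small $d$ serves only to place the targets on the unit sphere. The products $\alpha_i^2d$ are unrestricted. For two equally likely targets, the upper and lower bounds meet.

**Theorem 3:** Let $m=2$, $p_1=p_2=1/2$ and $0<d\le4$. Let $\mathcal D$ range over dictionaries with $d_{\min}=d$.

(a) For every $x>0$ and all strengths,

$$\min_\nu\,\sup_{\mathcal D}\ \nu\big\{\mathrm{pFDR}^{(\max)}\ge\bar Q(xd)\big\}=F(x).$$

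For $x<1/\lambda$, the minimum is attained by $\nu_x$.

(b) As $\alpha_{\min}\to\infty$ with $K,S,d$ fixed,

$$\inf_\nu\,\sup_{\mathcal D}\ \mathbb E\,\mathrm{pFDR}^{(\max)}\sim\frac{8^{K/2}\,\Gamma(\frac{K+1}2)}{\sqrt\pi\,K\int_0^\infty g_0}\cdot\frac1M\sum_i(\alpha_i^2d)^{-K/2},$$

and $\nu_0$ attains this asymptotic value.

The next estimate locates the transition of $F$ from near zero to near one.

**Proposition 1:** Let $0<x<1/\lambda$ and $y=x\operatorname{tr}S/K$. If $y\le1$, then $F(x)\le(ye^{1-y})^{K/2}$. If $y\ge1$, then $1-F(x)\le(ye^{1-y})^{K/2}$.

All proofs are in the appendix. We discuss three consequences here.

*Comparison with (1).* Assume (2), and choose the gain so that $\sigma^2/\tau^2=(1+\sqrt{N/K})^{-2}-\lambda_{\max}$. This is the gain of the matrix in [1] for a white background when $\|A\|=1+\sqrt{N/K}$. Then $\Lambda\le(N+K+2)\lambda\le K$, so (6) is at most

$$\sqrt{\frac{p_{\max}}{p_{\min}}}\Big(1+\frac{\alpha_{\min}^2d_{\min}}{4K}\Big)^{-K/2}.$$

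This is strictly smaller than (1) whenever (1) is positive, and it needs no lower bound on $K$. The average in (6) also prevents one dim pixel from determining the guarantee for the whole scene.

*The optimal exponent.* For a given target, exponent $x$ is attainable at confidence $1-\eta$ if $(m-1)F(x)\le\eta$. For $m\le N$, no larger exponent can be guaranteed for a least likely target if $1-(1-F(x))^{m-1}>\eta$. The two cutoffs for $F(x)$ are equal when $m=2$. Their ratio tends to one as $\eta\to0$, uniformly in $m$.

Since $\log y+1-y\le-(1-y)^2/2$ on $(0,1]$, an exponent $x<1/\lambda$ is attained at confidence $1-\eta$ as soon as

$$K\ge\Big(\sqrt{x\operatorname{tr}S}+2\sqrt{\log\tfrac{m-1}\eta}\Big)^2.$$

*The tolerable background.* Put

$$x^*=\min\{1/\lambda,\ K/\operatorname{tr}S\}.$$

Fix $\epsilon\in(0,1)$ and let $K\to\infty$ with $\log m=o(K)$, allowing $N$ and $S$ to vary. By Theorem 1(a) and Proposition 1, exponent $(1-\epsilon)x^*$ is attained for all targets with probability tending to one. By Theorem 2(a), every ensemble has a dictionary on which the exponent is at most $(1+\epsilon)x^*$, with probability tending to one.

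The matrix $A$ of [1] has $\|Av\|^2\approx\|v\|^2$ and so corresponds to exponent one. Condition (3) gives $x^*>1$ at sufficient gain. If the left side of (3) exceeds one, then $x^*<1$ at every gain.

## 4. EXAMPLES

The following examples are analytical.

### 4.1. White background

If $S=\lambda I$, each $\nu_x$ has a uniformly distributed row space. A change of variable in (4) gives

$$F(x)=\mathbb P\{\mathrm{Beta}(K/2,(N-K)/2)\le\lambda x\}.$$

We recover the optimality of uniform projections in the isotropic case [6, 7].

### 4.2. One dominant background component

Let $S=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon=(K-1)/(N-1)$, so that $x^*=1$. Let $K\to\infty$ with $K/N\to0$. The largest background eigenvalue exceeds the limit (2) by a factor of about $N/K$.

Consider any ensemble with a uniformly distributed row space. This includes an i.i.d. Gaussian matrix multiplied on the left by any invertible matrix. By (7) below, the Sherman–Morrison formula and the distribution of Hotelling's statistic,

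$$T_\Phi(e_1)\le\frac{T_0}{1+T_0},\qquad T_0\overset d=\frac{\chi_K^2}{\varepsilon\chi_{N-K}^2}\to1\ \text{in probability}.$$

Such an ensemble has worst-case exponent at most $1/2+o(1)$, while Theorem 1 attains $1-o(1)$. No sharper analysis of isotropic projections can therefore give Theorem 1.

## 5. CONCLUSION

The function (4) describes exactly how reliably a dictionary-independent matrix can separate two targets in a colored background. It yields pFDR guarantees without a weak-background assumption, and it identifies (3) as the sharp replacement for that assumption.

For $m>2$, the prefactors in Theorems 1 and 2 differ. We have shown that the factor $m-1$ in the failure probability is needed for guarantees in terms of $d_j$. We have not shown that $\binom m2$ is needed for the simultaneous guarantee. The converse does not cover matrices tailored to a particular dictionary.

## APPENDIX

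Since $\Phi\Phi^T\preceq\tau^2I$, we have $\Phi S\Phi^T\preceq\Phi\Sigma_b\Phi^T+\sigma^2I$. Hence

$$T_\Phi(v)\le v^T\Phi^T(\Phi S\Phi^T)^{-1}\Phi v=u^TPu,\qquad u=S^{-1/2}v,\tag{7}$$

where $P$ is the orthogonal projection onto the range of $S^{1/2}\Phi^T$. The right side depends on $\Phi$ only through its row space. Equality holds when $\Phi\Phi^T=\tau^2I$, and in particular under $\nu_x$. Throughout, $H=I-xS$ and $Z\sim\mathcal N(0,1)$.

**Lemma 1:** Fix $\Phi$ and put $T_\ell=T_\Phi(f^{(j)}-f^{(\ell)})$. Then

$$\mathrm{pFDR}^{(j)}\le\frac4{1-p_j}\sum_{\ell\ne j}\sqrt{p_jp_\ell}\ \bar Q(T_\ell).$$

The same bound holds with $4\bar Q(T_\ell)$ replaced by $2Q(\alpha_{\min}\sqrt{T_\ell}/2)$.

*Proof:* At location $i$, let $a_i$, $c_i$ and $r_i$ be the probabilities of a false rejection, a false acceptance and a rejection. With $q=1-p_j$, we have $r_i=a_i+q-c_i$ and $c_i\le q$. Thus

$$(a_i+c_i)r_i-qa_i=a_i^2+c_i(q-c_i)\ge0,$$

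so $a_i\le r_i(a_i+c_i)/q$. The same computation applies to the averages $\bar a,\bar c,\bar r$ over $i$.

Let $R_{-i}$ count the rejections at locations other than $i$, and put $\omega_i=\mathbb E(1+R_{-i})^{-1}$. By independence, $\mathbb E[V/R;\,R>0]=\sum_ia_i\omega_i$ and $\mathbb P(R>0)=\sum_ir_i\omega_i$. Therefore

$$\mathrm{pFDR}^{(j)}=\frac{\sum_ia_i\omega_i}{\sum_ir_i\omega_i}.\tag{8}$$

Every $\omega_i$ lies between $\mathbb E(1+R)^{-1}$ and twice that number. It follows that

$$\mathrm{pFDR}^{(j)}\le q^{-1}\min\{\max_i(a_i+c_i),\ 2(\bar a+\bar c)\}.$$

Let $\varphi_\ell$ be the density of $z_i$ under target $\ell$. A union bound gives

$$a_i+c_i\le\sum_{\ell\ne j}\int\min(p_j\varphi_j,p_\ell\varphi_\ell).$$

Put $D=\alpha_i\sqrt{T_\ell}$. The function $\sqrt{\varphi_j\varphi_\ell}$ is $e^{-D^2/8}$ times a Gaussian density under which $\log(\varphi_j/\varphi_\ell)\sim\mathcal N(0,D^2)$. Using $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$, the $\ell$th integral equals

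$$\sqrt{p_jp_\ell}\ e^{-D^2/8}\,\mathbb E\,e^{-|DZ+\log(p_j/p_\ell)|/2}.$$

The expectation is largest when $p_j=p_\ell$, because a centered Gaussian gives an interval of fixed length the most mass when the interval is centered. For equal priors the integral is $2p_jQ(D/2)$. In general it is therefore at most $2\sqrt{p_jp_\ell}\,Q(D/2)$, which proves both bounds. ∎

**Lemma 2:** Let $0\le x<1/\lambda$, let $\Phi\sim\nu_x$, and let $t$ have density proportional to $g_x$. For every $v\ne0$,

$$T_\Phi(v)\overset d=v^T(S+H/t)^{-1}v.\tag{9}$$

In particular, $\nu_x\{T_\Phi(v)\le x\|v\|^2\}=F(x)$.

*Proof:* Let $\gamma$ be the law of a $K\times N$ matrix with i.i.d. $\mathcal N(0,H^{-1})$ rows. On pairs $(\xi,G)$ with $\xi\in\mathbb R^K$, consider the measure

$$\exp\big(-\tfrac12\xi^TGSG^T\xi\big)\,d\xi\,\gamma(dG).$$

Put $t=\|\xi\|^2$. Under $\gamma$ we have $G^T\xi\sim\mathcal N(0,tH^{-1})$, so integrating out $G$ leaves $\det(I+tH^{-1}S)^{-1/2}d\xi$. The measure is finite since $K<N$. After normalization, $t$ has density proportional to $g_x$.

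Condition on $\xi$, and multiply $G$ on the left by an orthogonal matrix with first row $\xi^T/\|\xi\|$. The resulting rows are independent centered Gaussians. The first has covariance $(H+tS)^{-1}$, and the others have covariance $H^{-1}$. Thus the row space of $G$ has the same law as under $\nu_x$. Moreover,

$$v^TG^T\xi\mid\xi\ \sim\ \mathcal N\big(0,\ v^T(S+H/t)^{-1}v\big).$$

Conditioning on $G$ instead gives $\xi\sim\mathcal N(0,(GSG^T)^{-1})$, so

$$v^TG^T\xi\mid G\ \sim\ \mathcal N\big(0,\ v^TG^T(GSG^T)^{-1}Gv\big).$$

Computing the characteristic function of $v^TG^T\xi$ in both ways shows that the two conditional variances have the same Laplace transform. By (7), the second has the law of $T_\Phi(v)$. This proves (9).

The right side of (9) is positive and strictly increasing in $t$. For $x>0$ it equals $x\|v\|^2$ at $t=x$, because $S+H/x=I/x$. The probability in question is therefore $\mathbb P(t\le x)=F(x)$. ∎

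We next construct the least favorable direction. For $0\le x<1/\lambda$, put

$$h_x(u)=(u^TSu)^{-K/2}(u^THu)^{-(N-K)/2}.$$

Draw $u$ on the unit sphere with density proportional to $h_x$, and let $\pi_x$ be the law of $v=S^{1/2}u/\|S^{1/2}u\|$.

**Lemma 3:** For $0<x<1/\lambda$ and every admissible $\Phi$,

$$\pi_x\{v:T_\Phi(v)\le x\}\ge F(x).$$

*Proof:* For an orthogonal projection $P$ of rank $K$, let

$$W(P)=\int_{\|u\|=1}h_x(u)\,\mathbb I\{u^T(P-xS)u\le0\}\,du.$$

We claim that $W$ is constant. These projections form a connected manifold, so it suffices to show that $W(P_s)$ has derivative zero at $s=0$ along every smooth curve $P_s$.

Write $u=r\theta+z$, where $r\ge0$, $\theta$ is a unit vector in the range of $P_0$, and $z\in\ker P_0$. The integrand is homogeneous of degree $-N$. Its integral over the unit sphere therefore equals its integral over the cylinder $\|z\|=1$. Indeed, polar coordinates show that both equal its Lebesgue integral over $\{1\le\|z\|\le e\}$. Spheres in one-dimensional spaces carry counting measure.

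On the cylinder, write

$$u^T(P_s-xS)u=ar^2+2br+c.$$

At $s=0$, the coefficients are

$$a=\theta^TH\theta>0,\qquad b=-x\,\theta^TSz,\qquad c=-x\,z^TSz<0.$$

By compactness, $a>0>c$ for all $(\theta,z)$ when $s$ is small. The quadratic then has a single positive root $\rho=\rho(s,\theta,z)$, which is smooth, and

$$W(P_s)=\iint\int_0^\rho h_x(r\theta+z)\,r^{K-1}\,dr\,d\theta\,dz.$$

Differentiating $P_s^2=P_s$ shows that the diagonal blocks of $\dot P_0$ vanish, so $u^T\dot P_0u=2r\,\theta^T\dot P_0z$. Implicit differentiation at $s=0$ gives

$$\dot\rho=-\frac{\rho\,\theta^T\dot P_0z}{\sqrt{b^2-ac}}.$$

At the boundary point $u=\rho\theta+z$ with $s=0$, we have $x\,u^TSu=u^TP_0u=\rho^2$, and hence $u^THu=\|u\|^2-\rho^2=1$. Thus $h_x(u)=x^{K/2}\rho^{-K}$. All powers of $\rho$ cancel, leaving

$$\frac d{ds}W(P_s)\Big|_{s=0}=-x^{K/2}\iint\frac{\theta^T\dot P_0z}{\sqrt{b^2-ac}}\,d\theta\,dz.$$

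The integrand is odd in $\theta$, so the derivative is zero. This proves the claim.

By (7), the probability $\pi_x\{T_\Phi(v)\le x\}$ therefore has one common value $F'$ for all $\Phi$ with $\Phi\Phi^T=\tau^2I$. It is at least $F'$ for every other admissible $\Phi$. Drawing $\Phi\sim\nu_x$ independently of $v\sim\pi_x$, Fubini's theorem and Lemma 2 give $F'=F(x)$. ∎

**Proof of Theorem 1:** By the Cauchy–Schwarz inequality, $\sum_{\ell\ne j}\sqrt{p_jp_\ell}\le(1-p_j)w_j$.

(a) By Lemma 2, each difference $v=f^{(j)}-f^{(\ell)}$ satisfies $T_\Phi(v)>x\|v\|^2$ except with probability $F(x)$. Take a union bound over the $m-1$ differences involving $j$, or over all $\binom m2$ differences, and apply Lemma 1. These events do not involve the priors or the strengths.

(b) Let $a=\operatorname{tr}S$ and $X\sim\chi_K^2$. With $\lambda_k$ the eigenvalues of $S$, the ratio $g_0(t)/(t^{K/2-1}e^{-at/2})$ has logarithmic derivative

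$$\frac12\Big(a-\sum_k\frac{\lambda_k}{1+t\lambda_k}\Big)\ge0.$$

Hence $t$ stochastically dominates $X/a$. For a unit vector $v$, (9) shows that $T_\Phi(v)$ stochastically dominates $t/(1+\lambda t)$, and therefore also $Y=X/(a+\lambda X)$.

We compare $Y$ with $Y'=X/\Lambda$. Size biasing and Jensen's inequality give

$$\mathbb EY=K\,\mathbb E(a+\lambda\chi_{K+2}^2)^{-1}\ge K/\Lambda=\mathbb EY'.$$

Put $y_0=(K+2)/\Lambda$. Both $Y-y_0$ and $Y'-Y$ have the sign of $X-(K+2)$. For the convex function $\phi(y)=e^{-sy}$ with $s\ge0$, it follows that

$$\phi(Y')-\phi(Y)\ge\phi'(Y)(Y'-Y)\ge\phi'(y_0)(Y'-Y).$$

The last expression has nonnegative mean, so

$$\mathbb Ee^{-sT_\Phi(v)}\le\mathbb Ee^{-sY'}=(1+2s/\Lambda)^{-K/2}.$$

Insert $2Q(r)\le e^{-r^2/2}$ into the two bounds of Lemma 1 and take expectations. This gives (6). ∎

**Proof of Theorem 2:** We start with (b). For $x<1/\lambda$, draw $v_\ell$, $\ell\ne j$, independently from $\pi_x$. By Lemma 3, for every $\Phi$ the event

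$$\mathcal E=\{T_\Phi(v_\ell)\le x\text{ for some }\ell\}$$

has probability at least $1-(1-F(x))^{m-1}$. The $v_\ell$ are almost surely linearly independent. By Fubini's theorem, we can fix linearly independent unit vectors $v_\ell$ for which $\nu(\mathcal E)$ is at least this large. For $x\ge1/\lambda$, take any linearly independent unit vectors that include a leading eigenvector of $S$. Then $\nu(\mathcal E)=1$ by (7).

The equations $\langle f,v_\ell\rangle=-\sqrt d/2$ have a solution in the span of the $v_\ell$, of norm at most one when $d$ is small. Since $m-1<N$, adding an orthogonal component gives a unit solution $f^{(j)}$. The vectors $f^{(\ell)}=f^{(j)}+\sqrt d\,v_\ell$ then have unit norm, and $d_j=d$.

On $\mathcal E$, some $\ell$ has $T_\Phi(f^{(j)}-f^{(\ell)})\le xd$. As $p_j\le p_\ell$, the detector rejects $j$ whenever $\varphi_\ell(z_i)\ge\varphi_j(z_i)$. Under target $j$, this has probability at least $Q(\alpha_i\sqrt{xd}/2)$. Since $R\le M$,

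$$\mathrm{pFDR}^{(j)}\ge\mathbb E[V\mid\Phi]/M\ge p_{\min}\bar Q(xd).$$

For (a), use this construction with a single competitor $\ell$. The two targets can be chosen to converge to one unit vector as $d\to0$. Add $m-2$ fixed distinct unit vectors different from that limit. Then $d_{\min}=d$ for small $d$, and the claim for the MAP detector follows.

Now consider an arbitrary labeling rule. Observations at other locations are independent of $(f_i^*,z_i)$ given $\Phi$. On $\mathcal E$, the error probabilities at location $i$ under targets $j$ and $\ell$ therefore sum to at least

$$\int\min(\varphi_j,\varphi_\ell)\ge2Q(\alpha_i\sqrt{xd}/2).$$

Thus $\mathrm{pFDR}^{(j)}+\mathrm{pFDR}^{(\ell)}\ge2p_{\min}\bar Q(xd)$. ∎

**Proof of Theorem 3:** Write $f^{(1)}-f^{(2)}=\sqrt d\,v$. Every unit vector $v$ arises in this way, since $d\le4$ and $N\ge2$. If $T_\Phi(v)>0$, symmetry gives $r_i=1/2$ for every $i$, so the weights in (8) are equal. Consequently

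$$\mathrm{pFDR}^{(1)}=\mathrm{pFDR}^{(2)}=\bar Q(d\,T_\Phi(v)).$$

If $T_\Phi(v)=0$, all three quantities equal $1/2$.

Since $\bar Q$ is strictly decreasing, the event in (a) is $\{T_\Phi(v)\le x\}$. For $x<1/\lambda$, Lemma 2 gives the upper bound, and Lemma 3 with Fubini's theorem gives the lower bound. For $x\ge1/\lambda$, take $v$ to be a leading eigenvector of $S$.

For (b), put $\kappa=2/(K\int_0^\infty g_0)$. By (9), every unit $v$ satisfies

$$\nu_0\{T_\Phi(v)\le x\}\le F_+(x):=\mathbb P\{t/(1+\lambda t)\le x\},$$

where $t$ has density proportional to $g_0$. For $x<1/\lambda$, we have $h_0\le h_x\le(1-\lambda x)^{-(N-K)/2}h_0$ on the unit sphere. Lemma 3 then gives, for every $\Phi$,

$$\pi_0\{T_\Phi(v)\le x\}\ge F_-(x):=(1-\lambda x)_+^{(N-K)/2}F(x).$$

From (4), $F_\pm(x)\sim\kappa x^{K/2}$ as $x\to0$. Both functions are at most one, so $F_\pm(x)/x^{K/2}$ is bounded.

For any random variable $T\ge0$ independent of $Z$,

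$$\mathbb E\,Q(\alpha\sqrt{dT}/2)=\tfrac12\,\mathbb P\{T\le4Z^2/(\alpha^2d)\}.$$

Use $\nu_0$ for the upper bound, and average over $v\sim\pi_0$ for the lower bound. The minimax value then lies between the two numbers

$$\frac1{2M}\sum_i\mathbb E\,F_\pm\Big(\frac{4Z^2}{\alpha_i^2d}\Big).$$

By dominated convergence, both are asymptotic to

$$\frac\kappa2\,\mathbb E|2Z|^K\cdot\frac1M\sum_i(\alpha_i^2d)^{-K/2}.$$

Finally, $\mathbb E|2Z|^K=8^{K/2}\Gamma(\frac{K+1}2)/\sqrt\pi$. ∎

**Proof of Proposition 1:** Put $\psi(t)=tg_x(t)$ and $t_0=K/\operatorname{tr}S=x/y$. Each function $r\mapsto\log(1-x\lambda_k+\lambda_ke^r)$ is convex, so $\log\psi$ is concave in $\log t$. Hence

$$\psi(sx)\le\frac{\psi(x)}{\psi(t_0)}\,\psi(st_0)$$

for $0<s\le1$ when $y\le1$, and for $s\ge1$ when $y\ge1$. Integrate against $ds/s$ over the relevant range. This bounds $F(x)$ in the first case, and $1-F(x)$ in the second, by

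$$\frac{\psi(x)}{\psi(t_0)}=y^{K/2}\det(I+(t_0-x)S)^{1/2}\le y^{K/2}e^{(t_0-x)\operatorname{tr}S/2}=(ye^{1-y})^{K/2}.\qquad∎$$
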